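# Boosted Multi-scale Graph Neural Networks Satisfy the Weak Learning Condition and Are Nearly Minimax Optimal on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-scale graph neural networks (GNNs) are believed to benefit from depth without over-smoothing. Oono and Suzuki explained this through boosting, assuming a weak learning condition. They asked whether the condition can be proved for weak learners that are both tractable and of small complexity, and how it depends on the graph. We answer both questions for their input injection model with features that identify the nodes. On every connected undirected graph and for every binary labeling, a greedy procedure finds an accurate weak learner with $O(K)$ channels. Here $K$ is at most twice the resistance-weighted cutsize plus a spectral term that decreases with depth. The test error is $O(K(1/M+1/U)\log^2N)$ for $M$ training nodes, $U$ test nodes, and $N=M+U$. At large depth and for comparable $M$ and $U$, this is minimax optimal on every graph up to the logarithmic factor. Standard boosting theory would give $K^2$ in place of $K$. The improvement comes from a determinant inequality for electrical networks, which shows that smoothing makes the channels nearly linearly dependent. We also prove a polynomial separation from single-scale GNNs.

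## 1 Introduction

Graph neural networks (GNNs) predict the label of a node by repeatedly averaging representations over its neighborhood. Repeated averaging eventually makes the nodes indistinguishable, which is called *over-smoothing* [19]. Multi-scale GNNs counter this by combining the results of different numbers of aggregations [10, 12, 27]. To explain their success, we need a training algorithm whose test error is provably small at large depth.

Oono and Suzuki [20] proposed to view a multi-scale GNN as a boosted ensemble. They derived a test error bound under a *weak learning condition* (w.l.c.), which requires each layer to supply a predictor better than random guessing. They could verify the condition only for networks with $O(N^6)$ hidden units, and they showed that satisfying it for all gradients forces a Rademacher complexity of order one. They left open whether any setting has (1) a provable w.l.c. or similar condition, (2) tractable weak learners, and (3) small complexity. They also asked how the w.l.c. relates to the structure and spectrum of the graph.

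In this study, we show that one of their own architectures has all three properties, provided that the features identify the nodes. We assume no generative model for the graph or the labels. At depth $T$, the test error is with high probability at most a constant times

$$
\Big(\frac1M+\frac1U\Big)\Big(\Phi(y)+\sum_{i=1}^N\frac1{1+\tau_T\lambda_i}\Big)\log^2N,\qquad \tau_T\gtrsim\frac{T}{\log(NT)}.
$$

Here $\Phi(y)$ is the expected number of edges of a random spanning tree whose endpoints have different labels, and the $\lambda_i$ are the eigenvalues of the normalized Laplacian.

Our idea is to regard aggregated channels as electrical potentials. Any $n$ normalized potentials span a volume of at most $1/\sqrt{n!}$, under any probability distribution on the nodes. This near-dependence accelerates greedy training and also reduces capacity.

Our contributions are as follows:

- We characterize the w.l.c. by a quantity $K$, bound $K$ by the cut and the spectrum, and prove that $O(K)$ greedily chosen channels suffice (Proposition 1, Theorem 1).
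- We show that the sample complexity is linear in the norm of the network, rather than quadratic, and independent of depth (Theorem 2).
- We give an unconditional test error bound that decreases with depth, and nearly matching lower bounds (Theorems 3 and 4).
- We give a tree on which four marked nodes suffice for the multi-scale model, whereas non-expansive single-scale GNNs need $\Omega(\sqrt N/\log N)$ (Theorem 5).

**Notation.** We identify functions on $V=\{1,\dots,N\}$ with vectors in $\mathbb R^N$, and $e_a$ is the $a$-th basis vector. For a probability distribution $\mu$ on $V$, let $\langle f,g\rangle_\mu=\sum_u\mu(u)f_ug_u$, with seminorm $\|\cdot\|_\mu$. The maps $x_+=\max(x,0)$, $\operatorname{clip}x=\max(-1,\min(x,1))$, and $\operatorname{sign}$ act entrywise, with $\operatorname{sign}0=1$. Logarithms are natural. The letters $C,c$ denote positive universal constants that may change between occurrences.

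## 2 Related Work

**Over-smoothing and Multi-scale GNNs.** Residual connections provably prevent the collapse of representations [22], and finite smoothing helps in certain random graph models [16]. Reference [28] proved convergence of the training loss for linearized multi-scale GNNs. These results do not bound the test error on an arbitrary labeled graph.

**Boosting and Generalization of GNNs.** References [20, 24] train multi-scale GNNs by boosting. Reference [6] proves convergence of boosting with graph propagation in terms of a minimal cosine angle of the weak learners. References [7, 8, 25] bound transductive generalization gaps. The recent oracle inequality of [5] covers linear aggregation with a deep readout. It contains an optimization error term and scales with the size of the receptive field. To our knowledge, no earlier work settles the question of [20] on general graphs.

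**Label Prediction on General Graphs.** Classical methods use minimum cuts [2] or Laplacian kernels [13]. Cesa-Bianchi et al. [4] showed that $\Phi(y)$ governs online node prediction. They proved a lower bound on every graph and nearly matched it, on sufficiently connected graphs, with a random spanning tree algorithm. Near-linear dependence on $\Phi(y)$ is therefore known for algorithms other than GNNs, and our lower bound adapts their construction. Our parameter $K$ is controlled both by $\Phi(y)$ and by kernel margins, and it can be bounded when both classical graph parameters are of order $N$. Unnormalized edge potentials also appear in total variation denoising [15].

**Greedy Approximation and Electrical Networks.** Lemma 1 follows from the *paramountcy* of impedance matrices, due to Cederbaum [3]. We include a proof. The analysis of the orthogonal greedy algorithm through volumes is due to Li and Siegel [17], following Siegel and Xu [23]. Lemma 3 adapts it to margin losses. Alon et al. [1] showed that simple weak learners can improve the usual quadratic dependence on the inverse edge. We also use AdaBoost [9] and median boosting (see [11]). Our contribution is to connect these tools with node aggregation.

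## 3 Problem Settings

**Transductive Learning.** Let $N\ge2$, and let $A$ be the symmetric non-negative weight matrix of a connected graph on $V$. Self-loops are allowed. Let $D=\operatorname{diag}(d_u)$ be the degree matrix, $L=D-A$, and $P=D^{-1}A$. The eigenvalues of $I-P$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

The labeling $y\in\{\pm1\}^N$ is arbitrary and fixed. The learner sees it on a uniformly random set $V_{\rm train}$ of $M$ nodes, where $1\le M<N$. The other $U=N-M$ nodes form $V_{\rm test}$. Put $Q=1/M+1/U=N/(MU)$. The test error of $f\in\mathbb R^N$ is

$$
\mathcal R(f)=\frac1U\sum_{u\in V_{\rm test}}\frac{1-y_u\operatorname{clip}f_u}{2},
$$

and the training error $\widehat{\mathcal R}(f)$ is the corresponding average over $V_{\rm train}$. For $f\in\{\pm1\}^N$, these are misclassification rates. In general, they are the error rates of the rule that predicts $+1$ with probability $(1+\operatorname{clip}f_u)/2$.

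Let $R_{ab}$ be the effective resistance between $a$ and $b$. We define the *resistance-weighted cutsize* and the *effective dimension* by

$$
\Phi(y)=\sum_{a<b:\ y_a\ne y_b}A_{ab}R_{ab},\qquad N_{\rm eff}(\tau)=\sum_{i=1}^N\frac1{1+\tau\lambda_i}.
$$

Foster's identity states that $\sum_{a<b}A_{ab}R_{ab}=N-1$ [18].

**Models.** We use the input injection model of [20] with one-hot inputs. Section 6 explains how ordinary features can replace them. For $\tau\ge1$ and $\rho=\tau/(1+\tau)$, let

$$
X^{(0)}=I,\qquad X^{(t+1)}=\rho PX^{(t)}+(1-\rho)X^{(0)}.\tag{1}
$$

Thus $X^{(t)}$ mixes all the scales $P^0,\dots,P^t$. Define

$$
L_\tau=L+D/\tau,\qquad G=L_\tau^{-1},\qquad \mathcal Z=\{e_a-e_b:a<b\}\cup\{e_a:a\in V\}.
$$

For $z\in\mathcal Z$, put

$$
w_z=\frac{\tau D^{-1}z}{z^\top Gz},\qquad \phi_z=\frac{Gz}{z^\top Gz}.
$$

We call $X^{(t)}w_z$ a *graph channel*. It is a linear readout with at most two non-zero weights. As $t\to\infty$, it converges to the normalized potential $\phi_z$ (Lemma 2).

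Informative node features enter through a positive semidefinite matrix $\kappa$ with $\kappa_{uu}\le1$, fixed before the split. For example, $\kappa$ can be a Gaussian kernel on raw or aggregated features. We also allow $\kappa=0$. We call its columns *feature channels*.

Let $\mathcal D^{(t)}$ consist of the graph channels at layer $t$ and the feature channels. Define $\mathcal D^{(\infty)}$ in the same way using the $\phi_z$. Each set has at most $2N^2$ elements. A weak learner of *width* $n$ at layer $t$ is the sign of a linear combination of $n$ elements of $\mathcal D^{(t)}$. Finally, put

$$
t_0=t_0(\tau)=\lceil(1+\tau)\log(12\tau N)\rceil,\qquad S=\lfloor7\log M\rfloor+1.
$$

## 4 Analysis

### 4.1 Optimization

We use the weighted-error form of the w.l.c.: for every distribution $\mu$ on the nodes, some weak learner must have $\mu$-error bounded away from $1/2$. This is the form used by the algorithm in the experiments of [20], and their Proposition 1 relates it to their Euclidean form. Since width $N$ can memorize any labeling, the question is how small the width can be.

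**Definition 1.** Let $\|f\|_\tau$ be the minimum of $\sum_j|c_j|$ over representations $f=\sum_jc_jg_j$ with $g_j\in\mathcal D^{(\infty)}$. Define

$$
K=K_\tau(y)=\min\{\|f\|_\tau:\ y_uf_u\ge1\text{ for all }u\in V\}.
$$

When $\kappa=0$, this norm is a transport cost. Join each node $a$ to a ground node with conductance $d_a/\tau$. Then $\|f\|_\tau$ is the cheapest way to cancel the charges $L_\tau f$, when moving a unit of charge between two nodes costs their effective resistance.

**Proposition 1.** *For every graph and labeling, the following hold.*

*(a) $\min_\mu\max_{g\in\mathcal D^{(\infty)}}|\langle y,g\rangle_\mu|=1/K$.*

*(b) $1\le K\le\|y\|_\tau\le2\Phi(y)+N_{\rm eff}(\tau)\le3N$.*

*(c) Let $\mathcal H$ be the reproducing kernel Hilbert space of either $\kappa$ or $G/\max_aG_{aa}$. If $f'\in\mathcal H$ and $y_u(f+f')_u\ge1$ for all $u$, then $K\le2\|f\|_\tau+\|f'\|_{\mathcal H}^2$.*

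Part (a) identifies $1/K$ as the exact worst-case edge of the best single channel. With $f=0$, part (c) bounds $K$ by the radius–margin quantity of a support vector machine. It also allows the graph and the features to explain the labels jointly.

For general weak learners, one combines about $K^2$ of them to turn an edge of $1/K$ into a constant edge. The following property of aggregated channels reduces this number to $K$.

**Proposition 2.** *For $t_0\le t\le\infty$, every distribution $\mu$, and all $g_1,\dots,g_n\in\mathcal D^{(t)}$,*

$$
\det\big(\langle g_i,g_j\rangle_\mu\big)_{i,j\le n}\le(7/n)^n.
$$

> **Algorithm 1: Training Algorithm**
>
> **Input:** the graph, $\kappa$, the training labels, $\tau\ge1$, and a depth $T\ge t_0+S$.
>
> For $t=T-S+1,\dots,T$:
>
> 1. Let $\mu$ be supported on $V_{\rm train}$, with $\mu(u)\propto3^{m_u}$, where $m_u$ counts the earlier weak learners that misclassify $u$.
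> 2. Put $\mathcal L(f)=\sum_u\mu(u)(1-y_uf_u)_+^2$ and $f=0$.
> 3. While $\mathcal L(f)>1/4$, perform a *greedy step*. Select $g\in\mathcal D^{(t)}$ maximizing $|\sum_u\mu(u)y_u(1-y_uf_u)_+g_u|$. Then let $f$ minimize $\mathcal L$ over the span of the channels selected at this layer.
> 4. Set $h^{(t)}=\operatorname{sign}f$.
>
> **Output:** $\widehat Y=\operatorname{sign}\sum_th^{(t)}$.

**Theorem 1.** *For every graph, labeling, layer $t\ge t_0$, and distribution $\mu$, the function $f_n$ obtained after $n$ greedy steps satisfies*

$$
\mu\{u:\operatorname{sign}(f_n)_u\ne y_u\}\le\|\operatorname{clip}f_n-y\|_\mu^2\le\mathcal L(f_n)\le\frac{28K^2}{n^2+28K^2}.
$$

*In particular, Step 3 stops within $\lceil10K\rceil$ steps. The weak learners of that width at layer $t$ form a class of log-cardinality at most $CK\log N$.*

This gives the three properties requested in [20]. The algorithm does not need to know $K$. See Sections A.1–A.3 for the proofs.

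### 4.2 Generalization

For $B\ge1$, let $\mathcal N_B$ be the set of finite sums $\sum_jc_jg_j$ with $\sum_j|c_j|\le B$ and $g_j\in\bigcup_{t_0\le t\le\infty}\mathcal D^{(t)}$. These networks may combine any number of channels from any number of layers.

**Theorem 2.** *Let $B\ge1$ and $\delta\in(0,1)$.*

*(a) For $0<\varepsilon\le1$, the set $\{\operatorname{clip}f:\|f\|_\tau\le B\}$ has an $\varepsilon$-cover in $\|\cdot\|_\infty$ of log-cardinality at most $C(B/\varepsilon)\log N\log(2N/\varepsilon)$.*

*(b) With probability at least $1-\delta$, every $f\in\mathcal N_B$ satisfies*

$$
|\mathcal R(f)-\widehat{\mathcal R}(f)|\le C\sqrt Q\Big(\sqrt B\log N+\sqrt{\log(2/\delta)}\Big).
$$

*(c) With probability at least $1-\delta$, every $f\in\mathcal N_B$ with $y_uf_u\ge1$ on $V_{\rm train}$ satisfies*

$$
\mathcal R(\operatorname{sign}f)\le Q\big(CB\log^2N+\log(1/\delta)\big).
$$

Margin bounds for general ensembles [21] have $B^2$ where this theorem has $B$. The theorem does not depend on how the coefficients are trained, so it also covers fine-tuning within $\mathcal N_B$. See Section A.4 for the proof.

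## 5 Application to Node Classification on Arbitrary Graphs

Let $\tau_T$ be the largest positive integer $\tau$ with $t_0(\tau)+S\le T$. For $T\ge C\log N$, it exists, is non-decreasing in $T$, and is at least $cT/\log(NT)$.

**Theorem 3.** *For every graph and labeling, Algorithm 1 has zero training error. With probability at least $1-\delta$,*

$$
\mathcal R(\widehat Y)\le Q\big(CK_\tau(y)\log^2N+\log(1/\delta)\big).
$$

*In particular, with $\tau=\tau_T$,*

$$
\mathcal R(\widehat Y)\le CQ\Big(\Phi(y)+\sum_{i=1}^N\frac1{1+\tau_T\lambda_i}\Big)\log^2N+Q\log\frac1\delta.\tag{2}
$$

See Section A.5 for the proof.

**Role of Depth and Graph Spectra.** The right-hand side of (2) is non-increasing in $T$. The spectral sum tends to $1$, and it is at most $2$ once $\tau_T\ge N/\lambda_2$. It is $O(1+N/\tau_T)$ on expanders and $O(1+N/\sqrt{\tau_T})$ on a cycle. Without input injection, fast smoothing makes the w.l.c. harder to satisfy [20, Section 5]. With input injection, fast smoothing makes the spectral term smaller.

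**Comparison with Cut and Kernel Bounds.** Join two hubs $a,b$ by $m$ paths $a-u_i-v_i-b$ with unit weights, so that $N=2m+2$. Label $a$ and the $u_i$ by $+1$, and the other nodes by $-1$.

Since $u_i$ has degree two, $\Phi(y)\ge m/2$. Every $f$ with margin one has $f^\top L_\tau f\ge4m$, and $G_{u_iu_i}\ge1/(L_\tau)_{u_iu_i}\ge1/4$. Hence the radius–margin quantity of the kernel $G$ is at least $m$. Both classical parameters give vacuous bounds.

On the other hand, $\phi=\phi_{e_a-e_b}$ is antisymmetric, with $\phi(a)=1/2$. The equation $(L_\tau\phi)(u_i)=0$ gives $\phi(u_i)=1/(6+4/\tau)\ge1/10$. Thus $K\le10$, and Theorem 3 gives test error $O(Q\log^2N)$.

**Optimality.** The next theorem applies to all learners, including randomized and computationally unbounded ones. The graph and $\kappa$ are fixed before the labeling is chosen.

**Theorem 4.** *Let $1\le m\le N$ be an integer.*

*(a) On every graph, every learner has expected test error at least $m/(2N)$ for some labeling with $\Phi(y)\le2m$.*

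*(b) On the path, if $m\le M\le N/2$, every learner has expected test error at least $mQ/16$ for some labeling with $\Phi(y)\le m$.*

*(c) On any graph, suppose $\mathcal F\subset\{\pm1\}^N$ contains a predictor of $\mu$-error at most $1/4$ for every $\mu$ and every $y$ with $\Phi(y)\le2m$. Then $\log|\mathcal F|\ge m/8$.*

Suppose $\tau\ge N/\lambda_2$. If $M/U=\Theta(1)$, then $Q=\Theta(1/N)$, so (2) is minimax optimal on every graph up to $O(\log^2N)$. Part (b) gives the same conclusion on the path for smaller training sets. By part (c), the complexity of the weak learners in Theorem 1 is optimal on every graph up to $O(\log N)$. See Section A.6 for the proof.

**Necessity of Multiple Scales.** Our guarantees rely on fitting the labels with inputs that are non-zero at only a few nodes. This is impossible with a single scale.

A *single-scale GNN with $n$ marked nodes and gain $\Lambda\ge2$* starts from a matrix $H^{(0)}$ with at most $n$ non-zero rows, each of Euclidean norm at most $\Lambda$. It computes

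$$
H^{(t+1)}_u=\psi_t\big((PH^{(t)})_u\big),\qquad F_u=\psi(H^{(T)}_u)\in\mathbb R,
$$

where $\psi_t$ and $\psi$ are arbitrary $1$-Lipschitz maps. The depth and hidden dimensions are unrestricted.

**Theorem 5.** *For every $m\ge3$, there is a labeled tree with $N=4m+3$ and $\Phi(y)=2$ such that the following hold.*

*(a) For $\tau=m^2$, there is $w$ with four non-zero entries and $\|w\|_\infty=11m^2$ such that $y_u(X^{(T)}w)_u\ge1$ at all nodes but one, for every $T\ge(1+m^2)\log(22m^2)$.*

*(b) If a single-scale GNN violates $y_uF_u\ge1$ at fewer than $m/2$ nodes, then $n+1\ge c\sqrt N/\log\Lambda$.*

See Section A.7 for the proof.

## 6 Practical Considerations

**Node Features.** The one-hot inputs need not be given. Suppose the feature vectors $x_u$ are non-zero and pairwise non-parallel, which is the kind of condition used for the $O(N^6)$ construction in [20]. Normalize them to unit length and put $\theta=\max_{u\ne v}\langle x_u,x_v\rangle<1$. Then

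$$
(e_a)_u=\frac{(\langle x_a,x_u\rangle-\theta)_+}{1-\theta}.
$$

A combination of $n$ graph channels is therefore a network with at most $2n$ ReLU units, followed by the propagation (1). This is the APPNP architecture [10].

**Label Noise.** If $y$ is a noisy version of a simple labeling, we should not fit it exactly. Fix $B\ge1$ and a number of rounds $J$. Start with weights $\omega_u=0$ on the training nodes. In round $j$, choose $g_j\in\pm\mathcal D^{(t_0+j)}$ maximizing $\sum_u\omega_uy_u(g_j)_u$. Then add $(1-By_u(g_j)_u)/(3B\sqrt J)$ to each $\omega_u$ and project it onto $[0,1]$. Output $F=(B/J)\sum_jg_j$.

**Proposition 3.** *With probability at least $1-\delta$, every $y'\in\{\pm1\}^N$ with $2\Phi(y')+N_{\rm eff}(\tau)\le B$ satisfies*

$$
\mathcal R(F)\le\mathcal R(y')+\frac{3B}{2\sqrt J}+C\sqrt Q\Big(\sqrt B\log N+\sqrt{\log(2/\delta)}\Big).
$$

This variant adds one channel per layer, and its bound also decreases with depth. See Section A.8 for the proof.

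**Computational Complexity.** Normalizing the channels requires one matrix inversion. Each greedy step scans $O(N^2)$ channels and solves a convex quadratic program. Algorithm 1 performs $O(K\log N)$ such steps, so its cost is polynomial in $N$ and $T$.

## 7 Discussion

**Relation to the Original Sufficient Conditions.** In the notation of [20], their argument needs the accumulated edge $\Gamma_T=\sum_t\gamma_t$ to diverge while $\sum_t\eta^{(t)}\mathfrak R(\mathcal F^{(t)})$ stays bounded. On a fixed dataset, these two requirements are incompatible.

Their classes are symmetric, so $\mathfrak R(\mathcal F^{(t)})\ge2\|f^{(t)}\|_\infty/N$. A bounded sum therefore keeps the logits bounded, and the gradient of the logistic loss stays away from zero. Their w.l.c. and step size give $\|\eta^{(t)}f^{(t)}\|_2\ge2M\gamma_t\|\nabla\widehat{\mathcal L}\|_2$. Hence $\Gamma_T$ is bounded. Theorem 3 avoids this obstruction because depth improves the representation, while the number of boosting rounds stays logarithmic.

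**Limitations.** We treat undirected graphs and features that distinguish the nodes. Our guarantees concern greedy training, and we make no claim about gradient descent or empirical performance. A factor $\log^2N$ separates the upper and lower bounds, and we do not claim that the dependence on depth is optimal. Finally, $K$ can be of order $N$ when the cut is large and the features are uninformative. Theorem 4 shows that no learner can handle all such labelings.

## 8 Conclusion

We proved that a boosted multi-scale GNN satisfies the weak learning condition on every connected undirected graph, with tractable weak learners of nearly optimal complexity. Its test error bound is determined by the cut and the spectrum, decreases with depth, and approaches the minimax rate up to logarithmic factors. Both the optimization and the generalization results follow from the small volume spanned by aggregated channels. It remains open whether learned or non-linear aggregations have a similar property.

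## Appendix A: Proof of Theorems and Propositions

We begin with two facts about graph channels.

**Lemma 1.** *For $z_1,\dots,z_n\in\mathcal Z$ and $u_1,\dots,u_n\in V$, we have $|\det(\phi_{z_j}(u_i))_{i,j}|\le1$. In particular, $\|\phi_z\|_\infty\le1$.*

*Proof.* We may assume $n\le N$. Let $E$ be the matrix whose rows are the elements of $\mathcal Z$. Then $L_\tau=E^\top WE$, where $W$ is diagonal with the non-negative entries $A_{ab}$ and $d_a/\tau$. Every square matrix with rows in $\mathcal Z$ has determinant $0$ or $\pm1$, by total unimodularity of incidence matrices.

Let $Z,Z'$ be $n\times N$ matrices with rows in $\mathcal Z$. We compare the coefficients of $x^n$ in

$$
\det L_\tau\cdot\det(I_n+xZ'GZ^\top)=\det(L_\tau+xZ^\top Z')
=\det\left[\begin{pmatrix}E\\Z\end{pmatrix}^{\!\top}\begin{pmatrix}W&0\\0&xI_n\end{pmatrix}\begin{pmatrix}E\\Z'\end{pmatrix}\right].
$$

The Cauchy–Binet formula gives

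$$
\det L_\tau\cdot\det(Z'GZ^\top)=\sum_{\substack{\mathcal J\subset\mathcal Z\\|\mathcal J|=N-n}}\Big(\prod_{z\in\mathcal J}W_{zz}\Big)\det\begin{pmatrix}E_{\mathcal J}\\Z\end{pmatrix}\det\begin{pmatrix}E_{\mathcal J}\\Z'\end{pmatrix}.
$$

For $p,q\in\{0,\pm1\}$, we have $|pq|\le p^2$. Comparing with the case $Z'=Z$ gives $|\det(Z'GZ^\top)|\le\det(ZGZ^\top)$.

Now let $Z$ have rows $z_j$ and let $Z'$ have rows $e_{u_i}$. Hadamard's inequality gives $\det(ZGZ^\top)\le\prod_jz_j^\top Gz_j$. Dividing by this product proves the claim. ∎

**Lemma 2.** *Let $\varepsilon_0=1/(6N)$. For $t\ge t_0$, we have $X^{(t)}w_z=(I+\Delta_t)\phi_z$, where $\Delta_t$ does not depend on $z$ and each of its rows has $\ell_1$ norm at most $\varepsilon_0$. In particular, $\|X^{(t)}w_z-\phi_z\|_\infty\le\varepsilon_0$.*

*Proof.* The fixed point of (1) is $\Pi=(I+\tau(I-P))^{-1}=GD/\tau$, and

$$
X^{(t)}=\Pi+\rho^tP^t(I-\Pi).\tag{3}
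$$

We have $\Pi w_z=\phi_z$, so $w_z-\phi_z=\tau(I-P)\phi_z$. Thus we can take $\Delta_t=\tau\rho^tP^t(I-P)$. Since $P$ is stochastic, its rows have $\ell_1$ norm at most $2\tau\exp(-t/(1+\tau))\le\varepsilon_0$. The last claim follows from Lemma 1. ∎

### A.1 Proof of Proposition 1

We first prove (b). Every element of $\mathcal D^{(\infty)}$ has sup norm at most one, so $K\ge1$. Taking $f=y$ gives $K\le\|y\|_\tau$. Next,

$$
y=GL_\tau y=\sum_{a<b}A_{ab}(y_a-y_b)\,G(e_a-e_b)+\sum_a\frac{d_ay_a}{\tau}\,Ge_a,
$$

and $Gz=(z^\top Gz)\phi_z$. For $z=e_a-e_b$,

$$
z^\top Gz=\max_f\,(2z^\top f-f^\top L_\tau f)\le\max_f\,(2z^\top f-f^\top Lf)=R_{ab}.
$$

Also, $\sum_ad_aG_{aa}/\tau=\operatorname{tr}\Pi=N_{\rm eff}(\tau)$. Hence $\|y\|_\tau\le2\Phi(y)+N_{\rm eff}(\tau)$. Foster's identity bounds this by $3N$.

For (a), the minimax theorem shows that the left-hand side equals $\max_{\|f\|_\tau\le1}\min_uy_uf_u$. By homogeneity, this is $1/K$.

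For (c), let $k_u$ be the columns of the chosen kernel. In both cases, $\|k_u\|_\tau\le1$. Let $g$ minimize $\frac12\|g\|_{\mathcal H}^2$ subject to $y_u(f+g)_u\ge1/2$ for all $u$. The KKT conditions give $g=\sum_u\alpha_uy_uk_u$, where $\alpha_u\ge0$ and only active constraints have $\alpha_u>0$. At an active constraint, $y_u(f'-g)_u\ge1/2$. Therefore

$$
\frac12\sum_u\alpha_u\le\langle g,f'-g\rangle_{\mathcal H}\le\frac14\|f'\|_{\mathcal H}^2.
$$

The function $2(f+g)$ has margin one and norm at most $2\|f\|_\tau+\|f'\|_{\mathcal H}^2$. ∎

### A.2 Proof of Proposition 2

Suppose there are $n_1$ graph channels and $n_2$ feature channels. By Lemmas 1 and 2 and multilinearity in the rows, every $n_1\times n_1$ minor of the matrix of graph channels is at most $(1+\varepsilon_0)^{n_1}$ in absolute value. The Cauchy–Binet formula bounds their Gram determinant by

$$
(1+\varepsilon_0)^{2n_1}\sum_{\substack{\mathcal J\subset V\\|\mathcal J|=n_1}}\ \prod_{u\in\mathcal J}\mu(u)\le\frac{(1+\varepsilon_0)^{2n_1}}{n_1!}.
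$$

Since $\kappa$ is positive semidefinite with diagonal at most one, its minors satisfy

$$
|\det\kappa_{\mathcal J,\mathcal J'}|^2\le\det\kappa_{\mathcal J,\mathcal J}\det\kappa_{\mathcal J',\mathcal J'}\le1.
$$

The same argument bounds the Gram determinant of the feature channels by $1/n_2!$. By Fischer's inequality, the full Gram determinant is at most

$$
\frac{(1+\varepsilon_0)^{2n}}{n_1!\,n_2!}\le\frac{(2(1+\varepsilon_0)^2)^n}{n!}\le\Big(\frac{2\mathrm e\,(13/12)^2}{n}\Big)^n\le\Big(\frac7n\Big)^n.\qquad∎
$$

### A.3 Proof of Theorem 1

We analyze a slightly more general procedure. Given non-empty closed intervals $I_u$, let $\mathcal L(f)=\sum_u\mu(u)\operatorname{dist}(f_u,I_u)^2$. Let $p(f)$ be the entrywise projection onto these intervals, and let $r(f)=p(f)-f$. Starting from $f_0=0$, choose $g_i\in\mathcal D^{(t)}$ maximizing $|\langle r(f_{i-1}),g_i\rangle_\mu|$. Let $f_i$ minimize $\mathcal L$ on $\operatorname{span}(g_1,\dots,g_i)$. The minimum exists because the distance between two polyhedra is attained.

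**Lemma 3.** *Let $t_0\le t\le\infty$. Suppose $f^*$ is a combination of elements of $\mathcal D^{(t)}$ with coefficients of $\ell_1$ norm at most $B$, and $f^*_u\in I_u$ for all $u$. Then either $\mathcal L(f_n)=0$ or*

$$
\frac1{\mathcal L(f_n)}\ge\frac1{\mathcal L(0)}+\frac{n^2}{7B^2}.
$$

*Proof.* Work in $L^2(\mu)$. Put $\ell_i=\mathcal L(f_i)$ and assume $\ell_n>0$. Fix $i\le n$ and write $f=f_{i-1}$ and $r=r(f)$.

The gradient of $\mathcal L$ at $f$ is $-2r$. Thus $r$ is orthogonal to $g_1,\dots,g_{i-1}$, and hence to $f$. The projection property gives $\langle r,f^*-p(f)\rangle_\mu\ge0$. Therefore

$$
\langle r,f^*\rangle_\mu=\langle r,f^*-f\rangle_\mu\ge\|r\|_\mu^2=\ell_{i-1},
$$

and so $|\langle r,g_i\rangle_\mu|\ge\ell_{i-1}/B$.

Let $v_i$ be the component of $g_i$ orthogonal to the earlier channels. It is non-zero because $\langle r,v_i\rangle_\mu=\langle r,g_i\rangle_\mu\ne0$. Using $p(f)$ as a point in the product of the intervals, we obtain

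$$
\ell_i\le\min_s\|r-sv_i\|_\mu^2\le\ell_{i-1}-\frac{\ell_{i-1}^2}{B^2\|v_i\|_\mu^2}.
$$

It follows that $1/\ell_i-1/\ell_{i-1}\ge1/(B^2\|v_i\|_\mu^2)$.

The product $\prod_i\|v_i\|_\mu^2$ is the Gram determinant of $g_1,\dots,g_n$. By Proposition 2 and the AM–GM inequality, $\sum_i\|v_i\|_\mu^{-2}\ge n^2/7$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 1.* Take a minimizer in Definition 1 and replace its channels by their versions at layer $t$. By Lemma 2 and Proposition 1(b), each entry changes by at most $K\varepsilon_0\le1/2$. After doubling, we have margin one and coefficients of $\ell_1$ norm at most $2K$.

Apply Lemma 3 with $I_u=\{x:y_ux\ge1\}$, $B=2K$, and $\mathcal L(0)=1$. This gives the bound on $\mathcal L(f_n)$, which is below $1/4$ for $n\ge10K$. The other two inequalities hold node by node.

For the cardinality, we use the standard fact that $H$ affine inequalities in $n$ variables have at most $(H+1)^n$ truth patterns. Hence there are at most

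$$
(2N^2)^n(N+1)^n\le N^{5n}\tag{4}
$$

weak learners of width $n$ at a given layer. ∎

### A.4 Proof of Theorem 2

We use two standard lemmas.

**Lemma 4.** *Let $W_1,\dots,W_J\subset V'\subset V$. Let $\mu_j$ be the distribution on $V'$ with $\mu_j(u)\propto3^{|\{i<j:\,u\in W_i\}|}$. If $\mu_j(W_j)\le1/4$ for all $j$ and $J>7\log|V'|$, then every node belongs to fewer than $J/2$ of the sets.*

*Proof.* The total unnormalized weight grows by a factor of at most $3/2$ per round. A node in at least $J/2$ sets would give $3^{J/2}\le|V'|(3/2)^J$. This is impossible because $7\log(2/\sqrt3)>1$. ∎

**Lemma 5.** *Let $\mathcal W$ be a family of subsets of $V$ fixed before the split. With probability at least $1-\delta$, every $W\in\mathcal W$ disjoint from $V_{\rm train}$ satisfies $|W|/U\le Q\log(|\mathcal W|/\delta)$.*

*Proof.* A fixed $W$ avoids $V_{\rm train}$ with probability at most $\exp(-M|W|/N)$. Take a union bound and use $Q=N/(MU)$. ∎

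*Proof of (a).* Let $\|f\|_\tau\le B$ and $n=\lceil6B/\varepsilon\rceil$. For every $\mu$, Lemma 3 with $I_u=\{f_u\}$ gives a combination $h$ of $n$ elements of $\mathcal D^{(\infty)}$ with $\|h-f\|_\mu^2\le7B^2/n^2$. By Markov's inequality, $\mu\{|h-f|>\varepsilon\}\le7/36<1/4$.

Let $J$ be the smallest odd integer above $7\log N$. Apply this construction successively to the distributions of Lemma 4, with $V'=V$. We obtain $h_1,\dots,h_J$ whose entrywise median is within $\varepsilon$ of $f$ at every node.

The map $q(x)=\varepsilon\lfloor(\operatorname{clip}x)/\varepsilon\rfloor$ is monotone, so it commutes with the median. Hence the median of $q(h_1),\dots,q(h_J)$ is within $2\varepsilon$ of $\operatorname{clip}f$.

Once its $n$ channels are fixed, $q(h_j)$ is determined by at most $3N/\varepsilon$ affine inequalities in the coefficients. It therefore takes at most $(2N^2)^n(4N/\varepsilon)^n$ values in total. The possible medians form a $2\varepsilon$-cover of log-cardinality at most $Jn\log(8N^3/\varepsilon)$. Replace $\varepsilon$ by $\varepsilon/2$.

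*Proof of (b).* Since $Q\ge4/N$, parts (b) and (c) are trivial for $B>N$. Assume $B\le N$. By Lemma 2, every element of $\mathcal N_B$ is within $B\varepsilon_0\le\min(1/6,\sqrt{BQ})$ of the ball $\{\|f\|_\tau\le B\}$ in sup norm. It thus suffices to prove (b) on this ball.

Let $Z_g$ be the test mean of $y_ug_u$ minus its training mean. Then $|Z_g|$ is at most twice the deviation of the mean over the smaller part from the mean over $V$. Hoeffding's inequality for sampling without replacement [14] gives

$$
\Pr(|Z_g-Z_{g'}|\ge x)\le2\exp\Big(-\frac{x^2}{8Q\|g-g'\|_\infty^2}\Big).
$$

The clipped ball contains $0$ and has diameter at most $2$. By (a) and the tail form of Dudley's inequality [26, Theorem 8.1.6], with probability at least $1-\delta$,

$$
\sup_g|Z_g|\le C\sqrt Q\left(\int_0^1\sqrt{\frac B\varepsilon\log N\log\frac{2N}\varepsilon}\,d\varepsilon+\sqrt{\log\frac2\delta}\right).
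$$

The integral is at most $C\sqrt B\log N$, and $\mathcal R(f)-\widehat{\mathcal R}(f)=-Z_{\operatorname{clip}f}/2$.

*Proof of (c).* Take the cover in (a) with $\varepsilon=1/4$. For each $f\in\mathcal N_B$, it contains some $g$ with $\|g-\operatorname{clip}f\|_\infty\le1/4+1/6<1/2$. The set $W_g=\{u:y_ug_u\le1/2\}$ contains every error of $\operatorname{sign}f$. If $f$ has training margin one, then $W_g$ avoids $V_{\rm train}$. Apply Lemma 5 to the sets $W_g$. ∎

### A.5 Proof of Theorem 3

By Theorem 1, each $h^{(t)}$ has weighted error at most $1/4$ and width at most $n=\lceil10K\rceil$. Lemma 4 with $V'=V_{\rm train}$ shows that a strict majority is correct at every training node.

The number $n$ and the sets $\mathcal D^{(t)}$ do not depend on the split. By (4), the output belongs to a fixed family of at most $N^{5nS}$ predictors. Applying Lemma 5 to their error sets gives

$$
\mathcal R(\widehat Y)\le Q\big(5nS\log N+\log(1/\delta)\big).
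$$

Since $n\le11K$ and $S\le C\log N$, the first bound follows. Proposition 1(b) gives (2). ∎

### A.6 Proof of Theorem 4

Following [4], let $W$ consist of the $m$ nodes with the smallest values of $\sum_vA_{uv}R_{uv}$. By Foster's identity, their values sum to at most $2m$. Label $W$ by independent uniform signs and all other nodes by $+1$. Every such labeling has $\Phi(y)\le2m$.

(a) On average, $mU/N$ nodes of $W$ are test nodes. Each has expected loss $1/2$, because its label is independent of everything the learner sees. The expected test error is at least $m/(2N)$, so some fixed labeling attains this bound.

(b) Let $\ell=\lfloor N/(2M)\rfloor\ge N/(4M)$. Divide the first $m\ell$ nodes of the path into $m$ consecutive blocks of length $\ell$. Give each block an independent uniform label, and label the remaining nodes by $+1$. Then $\Phi(y)\le m$. A block contains no training node with probability at least $1-\ell M/N\ge1/2$. The expected test error is therefore at least $m\ell/(4U)\ge mQ/16$.

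(c) Use the random labeling of $W$, and let $\mu$ be uniform on $W$. By Hoeffding's inequality, a fixed predictor has $\mu$-error at most $1/4$ with probability at most $\exp(-m/8)$. Since some member of $\mathcal F$ always achieves this, $|\mathcal F|\ge\exp(m/8)$. ∎

### A.7 Proof of Theorem 5

The tree has unit weights, a center $o$, and four branches. Two branches are stars, each with $m$ leaves, whose hubs $a_+,a_-$ are adjacent to $o$. The other two are paths, each with $m$ nodes, whose first nodes $p_+,p_-$ are adjacent to $o$. Label each branch by its sign, and label $o$ by $+1$. Then $\Phi(y)=2$.

*Proof of (a).* Let $\Lambda=11m^2$, $w=\Lambda(e_{a_+}+e_{p_+}-e_{a_-}-e_{p_-})$, and $f=\Pi w$. Exchanging the positive and negative branches negates $f$, so $f_o=0$.

On a positive branch, $f$ solves $f=\rho Pf+(1-\rho)w$ with boundary value zero at $o$. Thus $f_u/(1-\rho)$ is the expected $\rho$-discounted sum of $w$ along a random walk from $u$, stopped at $o$. The walk reaches the marked node of its branch before $o$, at a time $\zeta$ with $\mathbb E\zeta\le m^2$. By Jensen's inequality,

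$$
f_u\ge(1-\rho)\Lambda\,\mathbb E\rho^\zeta\ge\frac{\Lambda\rho^{m^2}}{1+m^2}\ge\frac{11}{2\mathrm e}>2.
$$

By symmetry, $y_uf_u>2$ for all $u\ne o$. Since $\Pi$ is stochastic, (3) gives $\|X^{(T)}w-f\|_\infty\le2\Lambda\rho^T\le1$.

*Proof of (b).* We first show that the stars limit the depth. Pair the leaves of the two stars. Let $x_t$ be the largest distance between the representations of paired leaves at layer $t$, and let $x'_t$ be the distance between those of the hubs. The contribution of $o$ cancels between the hubs, so

$$
x_{t+1}\le x'_t,\qquad x'_{t+1}\le\frac m{m+1}x_t.
$$

Hence $x_T\le2\Lambda(m/(m+1))^{\lfloor T/2\rfloor}$. Some pair has margin one at both leaves, which requires $x_T\ge2$. Therefore

$$
T\le2(m+1)\log\Lambda+1\le6m\log\Lambda.\tag{5}
$$

We next show that the paths need many marked nodes at this depth. Let $W$ be the set of marked nodes. With zero input, the network outputs the same value $F^0$ at every node. By induction on the layers,

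$$
|F_u-F^0|\le\Lambda\sum_{v\in W}(P^T)_{uv},
$$

where $P^T$ is the $T$-th power of $P$. Choose the path whose label $\sigma$ satisfies $\sigma F^0\le0$. At each of its nodes with margin one, the sum above is at least $1/\Lambda$.

Put $r=\lfloor\sqrt{2T\log(4\Lambda)}\rfloor+1$. Until it reaches $o$, a walk on this path is a simple random walk on $\mathbb Z$ folded at the far endpoint. Suppose it starts at distance at least $r$ from $W\cup\{o\}$. By the maximal form of Hoeffding's inequality, it reaches that set within $T$ steps with probability at most $2\exp(-r^2/(2T))\le1/(2\Lambda)$. For $T=0$, this probability is zero.

Thus every node of the path with margin one is at distance less than $r$ from $W\cup\{o\}$. There are at most $2r(n+1)$ such nodes, while more than $m/2$ nodes of the path have margin one. By (5), $r\le C\sqrt m\log\Lambda$. Hence $n+1\ge c\sqrt N/\log\Lambda$. ∎

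### A.8 Proof of Proposition 3

We may assume $B\le N$. Let $\omega^{(j)}$ be the weights at the start of round $j$, and put $\xi_{ju}=1-By_u(g_j)_u$. Then $|\xi_{ju}|\le3B$. Let $\eta=1/(3B\sqrt J)$. For any $\omega^*\in[0,1]$, expanding $(\omega_u^{(j+1)}-\omega^*)^2$ and summing over $j$ gives

$$
\sum_j(\omega^*-\omega_u^{(j)})\xi_{ju}\le\frac1{2\eta}+\frac\eta2\sum_j\xi_{ju}^2\le3B\sqrt J.
$$

Maximizing over $\omega^*$, we obtain

$$
(1-y_uF_u)_+\le\frac1J\sum_j\omega_u^{(j)}\xi_{ju}+\frac{3B}{\sqrt J}.\tag{6}
$$

By Proposition 1(b), $\|y'\|_\tau\le B$. By Lemma 2, $y'$ is within $B\varepsilon_0$ of a combination of elements of $\mathcal D^{(t_0+j)}$ with coefficients of $\ell_1$ norm at most $B$. The choice of $g_j$ therefore implies

$$
\frac1M\sum_{u\in V_{\rm train}}\omega_u^{(j)}\xi_{ju}\le\frac1M\sum_{u\in V_{\rm train}}\omega_u^{(j)}(1-y_uy'_u)+B\varepsilon_0\le2\widehat{\mathcal R}(y')+B\varepsilon_0.
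$$

Since $1-y_u\operatorname{clip}F_u\le(1-y_uF_u)_+$, averaging (6) over the training nodes gives

$$
\widehat{\mathcal R}(F)\le\widehat{\mathcal R}(y')+\frac{B\varepsilon_0}2+\frac{3B}{2\sqrt J}.
$$

Both $F$ and $y'$ belong to $\mathcal N_B$, and $B\varepsilon_0\le\sqrt{BQ}$. Theorem 2(b) completes the proof. ∎
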